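\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Qa}{Q_{\mathrm{ad}}}
\newcommand{\Qn}{Q_{\mathrm{na}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Sample Complexity of Well-Conditioned CP Tensor Approximation
with and without Importance Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

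\begin{abstract}
Sampling methods for the CANDECOMP/PARAFAC (CP) decomposition choose fibers
either uniformly or with probabilities computed from the current factors. We
study how much the second choice can gain. The input is any tensor within a
known distance of a rank-$R$ tensor that has three well-conditioned factor
matrices. The other factors, the weights and the noise are arbitrary. We show
that the number of entries needed to find a component is the reciprocal of an
error probability in the optimal test between two distributions on the other
modes: the Euclidean sampling distribution of the component and the uniform one.
This holds up to factors, in both the count and the noise level, that are
polynomial in the order, rank, mode sizes and condition number. The upper bound
comes from a spectral initialization followed by block-randomized stochastic
gradient descent with importance sampling, which reaches relative error
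$1+\epsilon$ once all components are found. The lower bound holds for every
adaptive method, in the worst case over rearrangements and rescalings of the
factors. When the factor vectors share a fixed nonuniform positive profile and
the order grows, we obtain the exact exponents. Nonadaptive sampling is then
exponentially expensive however large the noise exponent is. The cost of
importance sampling has a smaller exponent, which vanishes at an explicit noise
threshold.
\end{abstract}

\section{Introduction}\label{sec:intro}

A rank-$R$ \emph{CP model} for a tensor of size $I_1\times\cdots\times I_N$ has
the form
\begin{equation}\label{eq:cp}
\T=\sum_{r=1}^R\T_r,\qquad \T_r=w_r\,a_r^{(1)}\circ\cdots\circ a_r^{(N)},
\end{equation}
with weights $w_r>0$ and unit vectors $a_r^{(n)}\in\mathbb R^{I_n}$. These
vectors are the columns of the \emph{factor matrices} $\mat A^{(n)}$; see
\cite{KB} for background. Fitting one factor matrix to a data tensor $\X$ is a
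least squares problem whose coefficient matrix is a Khatri--Rao product (KRP).
It has one row for each fiber of $\X$, so its size is exponential in $N$.

Many methods therefore read only a sample of the fibers. Battaglino et al.\
\cite{BBK} solve uniformly sampled subproblems, and Fu et al.\ \cite{Fu} use
uniform fibers in a block-randomized stochastic gradient descent (SGD) method.
Leverage scores of the KRP are used in \cite{SPALS,LK,Malik,Bha}, with
guarantees for a single subproblem. Yu and Li \cite{YL} combine block-randomized
SGD with Euclidean or leverage probabilities computed from the current iterate.
They observe large gains over uniform sampling on coherent tensors, and note that
the two choices are difficult to compare in theory. Their error analysis applies
one-block inequalities to points that differ in all blocks, so it does not give a
global guarantee.

The comparison is delicate because the probabilities are useful only after the
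iterate has found the components, and the components must themselves be found by
sampling. Earlier guarantees avoid this circle in different ways. The
relative-error algorithms of Song et al.\ \cite{SWZ} for general inputs read all
nonzero entries. Gruhlke et al.\ \cite{GNT} analyze iterate-dependent optimal
sampling, and prove convergence to stationary points, with error bounds under
Polyak--\L ojasiewicz conditions. Krishnamurthy and Singh \cite{KS13,KS14} show
that adaptivity helps in completion, but their tensor bound contains the
$(N-1)$-st power of a coherence parameter. The closest algorithm is that of
Haselby et al.\ \cite{Deli}, which decomposes a few three-way subtensors and
extends the result to the other modes. Its guarantees concern noiseless tensors.

In this work we treat the whole problem, with no initial guess and with arbitrary
noise $\|\X-\T\|\le\eta$. We assume that $\mat A^{(1)},\mat A^{(2)},\mat A^{(3)}$
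are well conditioned and that $\eta$ is known. On the remaining modes, let $p_r$
be the Euclidean distribution of \cite{YL} for the single component $\T_r$, and
let $u$ be the uniform distribution. Let $\beta_r(s)$ be the smallest
$u$-probability of a set whose $p_r$-probability is at least $1-s$. We prove the
following.
\begin{enumerate}
\item Up to polynomial factors in the count and in $\eta$, finding $\T_r$ takes
$1/\beta_r(\eta^2/w_r^2)$ entries. Once all components are found, SGD with
importance sampling reaches relative error $1+\epsilon$ with polynomially many
further fibers (Theorem~\ref{thm:main}). No adaptive method does better in the
worst case over rearrangements and rescalings of the factors of the given $\T$
(Theorem~\ref{thm:lower}).
\item For factors without zero entries, the two relative entropies between $p_r$
and $u$ have separate roles. To leading order, nonadaptive sampling needs at
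least $e^{D(p_r\|u)}$ entries for a constant-factor approximation, however small
the noise is. Importance sampling has polynomial cost once every
$\log(w_r^2/\eta^2)$ exceeds $D(u\|p_r)$ by an explicit lower-order margin, and
this threshold is sharp (Corollary~\ref{cor:threshold}). For factors with a
common profile we obtain the exact exponents (Corollary~\ref{cor:exponent}).
\item The polynomial factors above include $I_1I_2I_3$, so these results concern
orders above three. For every $N\ge3$, the number of fibers is independent of the
mode sizes if three unfoldings keep their $R$-th singular value well above $\eta$
when a fixed fraction of columns is deleted (Theorem~\ref{thm:fibers}).
Nonadaptive methods can then still need a constant fraction of all fibers, even
for $N=3$.
\end{enumerate}

The initialization builds on simultaneous diagonalization \cite{Har,LRA}. We need
a version that, unlike the usual perturbation bounds \cite{BCMV}, allows
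arbitrary weights on both sides of the noise level. The exponent $D(p_r\|u)$ is
the one found by Chatterjee and Diaconis \cite{CD} for estimating an integral by
reweighting.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:method} describes
the sampling strategies and the method, Section~\ref{sec:theory} proves the upper
and lower bounds, and Section~\ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Throughout, $N\ge3$, $\|\cdot\|$ is the Euclidean or Frobenius norm,
$\|\cdot\|_2$ is the operator norm, and $D(p\|q)=\sum p\log(p/q)$. The letter $C$
denotes a sufficiently large absolute constant that may change between uses. We
write $\mat X_{(n)}$ for the mode-$n$ unfolding, and $\times_n$ for
multiplication in mode $n$ by a matrix or a vector. Modes keep their numbers
after a contraction. Running times are in real arithmetic, with symmetric
eigendecompositions counted as polynomial-time operations.

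\begin{assumption}\label{ass}
The tensor $\T$ is given by \eqref{eq:cp}, with
$\sigma_R(\mat A^{(k)})\ge1/\kappa$ for $k=1,2,3$. The input is
$\X=\T+\mathcal E$ with $\|\mathcal E\|\le\eta$. The numbers $R$, $\kappa\ge1$
and $\eta>0$ are known.
\end{assumption}

\begin{remark}
Overcomplete tensors can satisfy Assumption~\ref{ass} after modes are merged.
Suppose that $I_n\le I$ and
$\sum_n\sin^2\angle(a_r^{(n)},a_s^{(n)})\ge\theta N$ for $r\ne s$. Let
$k=\lceil C\theta^{-1}\log 2R\rceil\le N/3$, and merge three disjoint random
groups of $k$ modes. By the Chernoff bound, with probability $0.99$ all pairwise
inner products in the merged modes have magnitude at most
$e^{-\theta k/4}\le1/(2R)$. Then $\kappa=\sqrt2$ is valid, and the new mode sizes
are polynomial in $R$ for fixed $I$ and $\theta$.
\end{remark}

Let $\Omega=[I_4]\times\cdots\times[I_N]$, a single point if $N=3$, and let $u$
be uniform on $\Omega$. For $y\in\Omega$, the index $y^{n\to i}$ is $y$ with
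$y_n$ replaced by $i$.

\begin{definition}[Visibility]
The \emph{Euclidean distribution} and the \emph{visibility} of $\T_r$ are
\[
p_r(y)=\prod_{n=4}^Na_r^{(n)}(y_n)^2,\qquad
\beta_r(s)=\min\{u(S):S\subseteq\Omega,\ p_r(\Omega\setminus S)\le s\}.
\]
\end{definition}

Thus $\beta_r(s)$ is the least type II error of a deterministic test of $p_r$
against $u$ with type I error at most $s$. It is nonincreasing in $s$ and
vanishes exactly for $s\ge1$.

\begin{definition}[Sample Complexity]
Let $\mathfrak F(\T)$ consist of all tensors $\sum_rc_r\T_r'$, where
$1/2\le|c_r|\le3/2$ and $\T'_r$ arises from $\T_r$ by permuting the entries of
each $a_r^{(n)}$ with $n\ge4$. For $F\ge1$, let $\Qa(\T,\eta,F)$ be the least $Q$
for which some randomized algorithm has the following property. For every $\X$
within distance $\eta$ of $\mathfrak F(\T)$, it reads at most $Q$ entries and,
with probability at least $3/4$, returns $\Y$ with $\|\X-\Y\|\le F\eta$. Define
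$\Qn(\T,\eta,F)$ in the same way for \emph{nonadaptive} algorithms, which choose
all positions before reading any entry.
\end{definition}

In this definition the algorithm may know $\T$, use unlimited time, and return a
tensor of any rank. We will use three published results.

\begin{lemma}[Hoeffding Exponent \cite{Hoe,Bla}]\label{lem:hoeffding}
Let $\pi$ be a positive probability vector on $[I]$, and let $u_I$ be uniform on
$[I]$. For $\rho>0$,
\[
\lim_{N\to\infty}-\frac1N\log\min\{u_I^{\otimes N}(S):
\pi^{\otimes N}(S^c)\le e^{-\rho N}\}
=\Phi(\rho):=\min_{q:\,D(q\|\pi)\le\rho}D(q\|u_I).
\]
The function $\Phi$ is continuous on $[0,\infty)$.
\end{lemma}

\begin{lemma}[Row Sampling, from the Matrix Chernoff Bound \cite{Tropp}]
\label{lem:embed}
Let $\mat U$ have $R$ orthonormal columns, and let $q$ be a distribution with
$q_i\ge\|\mat U(i,:)\|^2/M$. Let $\mat S$ select $\ell\ge CM\log2R$ independent
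rows according to $q$, scaling row $i$ by $(\ell q_i)^{-1/2}$. With probability
at least $0.999$, all singular values of $\mat{SU}$ lie in $[1/2,3/2]$.
\end{lemma}

\begin{lemma}[Reweighting \cite{Cohen}]\label{lem:reweight}
For every matrix with $R$ columns and every $\alpha>0$, one can multiply at most
$R/\alpha$ rows by numbers in $[0,1]$ so that all leverage scores of the
resulting matrix are at most $\alpha$.
\end{lemma}

We also use a standard perturbation fact. Suppose a tensor is within relative
distance $\delta$ of a nonzero rank-one tensor. Then the leading left singular
vectors of its unfoldings are within $O(\delta)$ of the unit factors, up to sign.
If the order is bounded, projecting onto these vectors gives a rank-one tensor
with relative error $O(\delta)$.

\section{Sampling Strategies and Proposed Method}\label{sec:method}

The method uses uniform samples to find the directions of the components. It
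then uses importance samples to estimate their weights and to reduce the error.

\subsection{Sampling strategies}

For $n\ge4$, draw $y_1,\dots,y_m$ independently from $u$ and form the four-way
tensor
\begin{equation}\label{eq:pool}
\W^{(n)}\bigl(i_1,i_2,i_3,(i,j)\bigr)
=\sqrt{\frac{|\Omega|}{mI_n}}\;\X(i_1,i_2,i_3,y_j^{n\to i}).
\end{equation}
Its noise part has expected squared norm $\|\mathcal E\|^2$. The contribution of
$\T_r$ is
$\W_r^{(n)}=a_r^{(1)}\circ a_r^{(2)}\circ a_r^{(3)}\circ(a_r^{(n)}\otimes d_r)$
for a vector $d_r\in\mathbb R^m$. The sample may miss almost all of the energy of
$\T_r$. We need only that the captured energy exceeds the noise, and visibility
measures this.

\begin{lemma}[Captured Energy]\label{lem:energy}
For $s>0$, we have
$\Pr\bigl(\|\W_r^{(n)}\|^2<sw_r^2/2\bigr)\le e^{-m\beta_r(s)/8}$.
\end{lemma}

\begin{proof}
Assume $v=\beta_r(s)>0$, and put
$f(y)=(|\Omega|/I_n)\prod_{k\ge4,\,k\ne n}a_r^{(k)}(y_k)^2$. Then
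$\|\W_r^{(n)}\|^2=w_r^2m^{-1}\sum_jf(y_j)$. For every set $S$ whose membership
does not depend on $y_n$, we have $\Ex_u[f1_S]=p_r(S)$.

Let $b$ be the largest number with $u(f\ge b)\ge v$. Since $u(f>b)<v$, the
definition of $\beta_r$ gives $p_r(f\le b)>s$; in particular $b>0$. Hence
$\bar f=\min\{f,b\}$ satisfies $\Ex_u\bar f\ge\max\{s,vb\}$. By the Chernoff
bound, its empirical mean is below $\frac12\Ex_u\bar f$ with probability at most
$\exp(-m\Ex_u\bar f/(8b))\le e^{-mv/8}$.
\end{proof}

For importance sampling, let $\Y$ be the current model and $\mat Z$ the KRP of
its factors other than the $n$-th. Draw a row $j$ with probability
$q_j=\|\mat Z(j,:)\|^2/\|\mat Z\|^2$, and set
\begin{equation}\label{eq:grad}
\mat G=q_j^{-1}\,(\mat Y_{(n)}-\mat X_{(n)})(:,j)\,\mat Z(j,:).
\end{equation}
Up to scaling, this is the estimator of \cite{YL}, with the exact Euclidean
distribution in place of their product bound. To sample from $q$, choose a column
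of $\mat Z$ in proportion to its squared norm, and then choose each index
independently in proportion to the squared entries of the corresponding factor
vector. Direct summation gives
\begin{equation}\label{eq:moments}
\Ex\mat G=(\mat Y_{(n)}-\mat X_{(n)})\mat Z,\qquad
\Ex\|\mat G\|^2\le\|\mat Z\|^2\|\Y-\X\|^2.
\end{equation}

\subsection{Proposed method}

The components of \eqref{eq:pool} can differ in norm by exponential factors, and
some may lie near or below the noise. The next lemma provides a decomposition
routine for this situation.

\begin{lemma}[Decomposition without a Gap]\label{lem:split}
Let $\W=\sum_{r=1}^R\W_r+\mathcal N$, where $\W_r=a_r\circ b_r\circ c_r\circ z_r$
and $\|\mathcal N\|\le\tau_0$ for a given $\tau_0>0$. Suppose that the matrices
$[a_r]$, $[b_r]$, $[c_r]$ have unit columns and $\sigma_R\ge1/\kappa$. The
vectors $z_r$ are arbitrary. For $\delta,\zeta\in(0,1/2)$ there are
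$K_0\le(R\kappa/(\delta\zeta))^C$ and a randomized routine \textsc{Split} with
the following property. With probability at least $1-\zeta$, it returns one
nonzero rank-one tensor $\widehat\W_r$ for each $r$ in a set $\mathcal R$, where
\[
\|\widehat\W_r-\W_r\|\le\delta\|\W_r\|\quad(r\in\mathcal R),\qquad
\mathcal R\supseteq\{r:\|\W_r\|\ge K_0\tau_0\}.
\]
Its running time is polynomial in $K_0$, the size of $\W$ and
$\log(2+\|\W\|/\tau_0)$.
\end{lemma}

\begin{proof}
Draw standard Gaussian vectors $g,g'$ and put $g_\phi=g\cos\phi+g'\sin\phi$. Let
$B=CR^2\kappa/\zeta$. With probability at least $1-\zeta$, the following hold for
all $\phi$:
\begin{itemize}
\item[(a)] $\|\mathcal N\times_3g_\phi\|\le B\tau_0$, and
$|\ip{g_\phi}{c_r}|\le B$ for all $r$;
\item[(b)] at most one $r$ has $|\ip{g_\phi}{c_r}|<1/B$.
\end{itemize}
Indeed, (a) follows from Markov's inequality for $g$ and $g'$. If (b) fails for
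$r\ne s$, then $[c_r\ c_s]^\top[g\ g']$ has a singular value below $\sqrt2/B$.
This matrix is a standard $2\times2$ Gaussian matrix multiplied by a matrix with
$\sigma_2\ge1/\kappa$, so the event has probability $O(\kappa/B)$.

Let $L=CR\kappa^2B^2/\delta$ and $\delta_1=3R\kappa B^2/L$, and write
$\W(x)=\W\times_1x$. The routine runs over a grid of angles $\phi\in[0,\pi]$ with
spacing $1/(8BL)$, and over all $\tau=2^k\tau_0\le\|\W\|$ with integer $k\ge0$.
For each pair it finds a unit vector $x$ with
\begin{equation}\label{eq:select}
\|\W(x)\|^2\ge L^2\bigl(\|\W(x)\times_3g_\phi\|^2+\tau^2\bigr),
\end{equation}
if there is one. This is a symmetric eigenvalue problem.

\emph{Every solution selects one component.} By the conditioning of $[b_r]$, (a)
and \eqref{eq:select},
\[
\kappa^{-1}\Bigl(\sum_s\|\W_s(x)\|^2\ip{g_\phi}{c_s}^2\Bigr)^{1/2}
\le\|\W(x)\times_3g_\phi\|+B\tau_0\le\frac{2B}{L}\|\W(x)\|.
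\]
So $\|\W_s(x)\|\le2\kappa B^2\|\W(x)\|/L$ whenever $|\ip{g_\phi}{c_s}|\ge1/B$.
These terms and the noise have total norm at most $\delta_1\|\W(x)\|$. Since
$\W(x)\ne0$, the exceptional index $r$ in (b) exists, and
\begin{equation}\label{eq:pure}
\|\W(x)-\ip{x}{a_r}\,b_r\circ c_r\circ z_r\|\le\delta_1\|\W(x)\|.
\end{equation}
We call $r$ the label of $x$. It depends only on $\phi$.

\emph{Every large component is selected.} Suppose $\|z_r\|\ge8\kappa BL\tau_0$.
There is a unit vector $x_0$, orthogonal to all $a_s$ with $s\ne r$, such that
$\ip{x_0}{a_r}\ge1/\kappa$. Put $h=\ip{x_0}{a_r}\|z_r\|\ge8BL\tau_0$. The
function $\phi\mapsto\ip{g_\phi}{c_r}$ is $B$-Lipschitz and has a zero, so its
magnitude is at most $1/(8L)<1/B$ at some grid angle. At that angle,
\[
\|\W(x_0)\times_3g_\phi\|\le\frac h{8L}+B\tau_0\le\frac h{4L},\qquad
\|\W(x_0)\|\ge\frac h2 .
\]
Thus $x_0$ solves \eqref{eq:select} for a grid value $\tau\in[h/(8L),h/(4L)]$.
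The vector $x$ found for this pair has label $r$ and satisfies
\begin{equation}\label{eq:large}
\|\W(x)\|\ge L\tau\ge\|z_r\|/(8\kappa).
\end{equation}

\emph{Assembly.} Repeat the search with mode $2$ in place of mode $1$. By
\eqref{eq:pure}, each solution of either search gives $\pm c_r$ within
$O(\delta_1)$. Since $\|c_r\pm c_s\|\ge1/\kappa$ for $r\ne s$, the solutions can
be grouped by label. For each label, take the mode-$2$ solution $x'$ with the
largest $\|\W\times_2x'\|$. Retain the label if such a solution exists and this
norm is at least $16\kappa BL\tau_0$. By \eqref{eq:large}, every $r$ with
$\|z_r\|\ge K_0\tau_0$ is retained, where $K_0=128\kappa^2BL$.

Conversely, a retained label has $\|z_r\|\ge8\kappa BL\tau_0$ by \eqref{eq:pure}.
It therefore has a mode-$1$ solution, which gives a vector $\hat b$ within
$O(\delta_1)$ of $\pm b_r$. Moreover, \eqref{eq:pure} and \eqref{eq:large} for
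mode $2$ give $|\ip{x'}{b_r}|\ge1/(16\kappa)$. Round $\W\times_2x'$ to a rank-one
tensor, which equals $\ip{x'}{b_r}\,a_r\circ c_r\circ z_r$ up to relative error
$O(\delta_1)$. Insert $\hat b/\ip{x'}{\hat b}$ as its second factor and return
the result. Its relative error is $O(\kappa\delta_1)$, which is at most $\delta$
by the choice of $L$.
\end{proof}

Algorithm~\ref{alg:init} uses this routine to build a starting point. Outputs of
different calls are matched by their third factors, as in the proof above. For
$N=3$, the algorithm simply returns $\textsc{Split}(\X)$.

\begin{algorithm}[ht]
\caption{Initialization, with sample size $m$ and accuracy $\delta$}
\label{alg:init}
\begin{algorithmic}[1]
\State Use \textsc{Split} with $\tau_0=20\sqrt{N+R}\,\eta$, accuracy
$\delta'=\delta/(CN\kappa\sqrt R)$ and $\zeta=1/(100(N+R))$
\For{$n=4,\dots,N$}
\State Form $\W^{(n)}$ by \eqref{eq:pool} and apply \textsc{Split}
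\State For each output, reshape its fourth factor to size $I_n\times m$
\State Let $v_r^{(n)}$ be the leading left singular vector of this matrix
\EndFor
\For{each label $r$ found for all $n\ge4$}
\State Put $v_r=v_r^{(4)}\circ\cdots\circ v_r^{(N)}$ and draw $y\in\Omega$ with
probability $v_r(y)^2$
\State Apply \textsc{Split} to $\X(:,:,:,y)/v_r(y)$
\State If it returns $\widehat\W_r$ with label $r$, output
$\widehat\T_r=\widehat\W_r\circ v_r$
\EndFor
\end{algorithmic}
\end{algorithm}

Let $\mathcal R$ be the set of output labels, and write
$\widehat\T_r=\omega_r\hat a_r^{(1)}\circ\cdots\circ\hat a_r^{(N)}$ with
$\omega_r>0$ and unit vectors. For a target accuracy $\epsilon\in(0,1]$, define
\begin{equation}\label{eq:params}
\nu=\sqrt{\frac{\epsilon}{800}},\quad \mu=\frac1{44\sqrt R\,\kappa^3},\quad
\vartheta=\frac{\nu\mu}{4N\sqrt{NR}},\quad \alpha=\frac{\nu^2}{NR},\quad
\gamma=\frac{\alpha\mu^2}{2N}.
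\end{equation}
The SGD variables are $\mat H=(\mat H^{(1)},\dots,\mat H^{(N)})$, where
$\mat H^{(n)}$ has columns $h_r^{(n)}$, $r\in\mathcal R$. The model is
\[
\Y(\mat H)=\sum_{r\in\mathcal R}\omega_r\,b_r^{(1)}\circ\cdots\circ b_r^{(N)},
\qquad b_r^{(n)}=\hat a_r^{(n)}+h_r^{(n)}/\omega_r .
\]
We keep $\mat H$ in the compact convex set
\[
\mathcal C=\{\mat H:\ \|h_r^{(n)}\|\le\vartheta\omega_r\text{ for all }r,n,\ \
h_r^{(n)}\perp\hat a_r^{(n)}\text{ for }n\ge2\}.
\]
Projection onto $\mathcal C$ acts on each column separately. It prevents the
sampling noise caused by large components from destroying small ones. The full
method is Algorithm~\ref{alg:sgd}.

\begin{algorithm}[ht]
\caption{Block-randomized SGD with importance sampling, with parameters
$m,\epsilon,\xi$}\label{alg:sgd}
\begin{algorithmic}[1]
\State Run Algorithm~\ref{alg:init} with $\delta=\vartheta/4$; if
$\mathcal R=\emptyset$, return $0$
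\State Set $\mat H_0=0$ and
$t_0=\lceil\gamma^{-1}\log(2+200N\sum_r\omega_r^2/(\alpha\xi^2))\rceil$
\For{$t=0,\dots,t_0-1$}
\State Choose $n$ uniformly from $[N]$, and let $\mat Z$ be the KRP of the
matrices $[b_r^{(k)}]$, $k\ne n$
\State Read one fiber and form $\mat G$ by \eqref{eq:grad}
\State Obtain $\mat H_{t+1}$ by subtracting $\alpha\mat G$ from $\mat H_t^{(n)}$
and projecting onto $\mathcal C$
\EndFor
\State Return $\Y(\mat H_t)$, with $t<t_0$ drawn in proportion to
$(1-\gamma)^{t_0-1-t}$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Properties}\label{sec:theory}

We first analyze the two stages of the method. We then prove lower bounds for all
methods and compare them with the upper bound.

\subsection{Accuracy of the initialization}

\begin{lemma}\label{lem:init}
Under Assumption~\ref{ass}, for $\delta\in(0,1/2)$ there is
$K_1\le(NR\kappa/\delta)^C$ such that the following hold with probability at
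least $0.95$. Algorithm~\ref{alg:init} reads at most $(N-3)mI_1I_2I_3+RI_2I_3$
fibers. Its outputs satisfy $\|\widehat\T_r-\T_r\|\le\delta w_r$, and
$\mathcal R$ contains every $r$ with
$m\beta_r(K_1^2\eta^2/w_r^2)\ge8\log(100NR)$.
\end{lemma}

\begin{proof}
Put $K_1=2K_0\tau_0/\eta$. The condition on $r$ forces $w_r>K_1\eta$, so the case
$N=3$ is Lemma~\ref{lem:split}. Let $N\ge4$.

Given the past, the noise in each input to \textsc{Split} has expected squared
norm at most $\eta^2$. It therefore exceeds $\tau_0$ with probability at most
$1/(400(N+R))$. As long as the calls succeed, there are at most $N+R$ of them.
Hence all calls succeed with probability at least $0.98$. In that case the labels
are matched correctly, and $v_r^{(n)}$ is within $O(\delta')$ of $\pm a_r^{(n)}$.

Let $t_r=a_r^{(4)}\circ\cdots\circ a_r^{(N)}$. For some sign $s_r$ we have
$\|t_r-s_rv_r\|=O(N\delta')$. For $y$ drawn from $v_r^2$,
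\[
\Ex\bigl(t_r(y)/v_r(y)-s_r\bigr)^2\le\|t_r-s_rv_r\|^2 .
\]
So, with probability at least $0.99$, every such ratio is within
$O(\sqrt RN\delta')$ of $s_r$. The $r$-th component of $\X(:,:,:,y)/v_r(y)$ is
this ratio times $w_ra_r^{(1)}\circ a_r^{(2)}\circ a_r^{(3)}$. Thus
$\widehat\T_r$ has relative error $O(\sqrt RN\delta')\le\delta$.

Finally, by Lemma~\ref{lem:energy} and a union bound, with probability at least
$0.99$ every $r$ satisfying the condition has
$\|\W_r^{(n)}\|\ge K_1\eta/\sqrt2\ge K_0\tau_0$ for all $n\ge4$. Its norm in the
last call is at least $w_r/2\ge K_0\tau_0$. It is therefore found in each of
these calls.
\end{proof}

\subsection{Error analysis}

Let $J_{\mat H}$ be the derivative of $\Y$ at $\mat H$. The second inequality
below is the tangential cone condition of \cite{HNS}.

\begin{lemma}\label{lem:cone}
Suppose Assumption~\ref{ass} holds and
$\|\widehat\T_r-\T_r\|\le\vartheta w_r/4$ for $r\in\mathcal R$. Then
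$\sum_{r\in\mathcal R}\T_r\in\Y(\mathcal C)$. Moreover, for
$\mat H,\mat H'\in\mathcal C$ and $\mathcal D=\Y(\mat H)-\Y(\mat H')$,
\[
\|\mathcal D\|\ge\mu\|\mat H-\mat H'\|,\qquad
\|J_{\mat H}(\mat H-\mat H')-\mathcal D\|\le\nu\|\mathcal D\|.
\]
\end{lemma}

\begin{proof}
The tensor $\T_r/\omega_r$ is within $\vartheta/3$ of
$\hat a_r^{(1)}\circ\cdots\circ\hat a_r^{(N)}$. Its factors can thus be scaled to
the form $\hat a_r^{(n)}+e^{(n)}$, with $e^{(n)}\perp\hat a_r^{(n)}$ for $n\ge2$.
Contract all modes but one with the vectors $\hat a_r^{(k)}$. This gives
$\|e^{(1)}\|\le\vartheta/3$ and $(1-\vartheta/3)\|e^{(n)}\|\le\vartheta/3$ for
$n\ge2$, which proves the first claim.

Each $\hat a_r^{(k)}$ is within $\vartheta$ of $\pm a_r^{(k)}$. For $k\le3$, the
matrix $[\hat a_r^{(k)}]$ therefore has smallest singular value at least
$1/(2\kappa)$, and has dual vectors $x_r^{(k)}$ of norm at most $2\kappa$. Let
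$\mat V=\mat H-\mat H'$ and fix $r$. Let $d^{(n)}$ be the part of the $r$-th
column of $\mat V^{(n)}$ orthogonal to $\hat a_r^{(n)}$. The parallel part
vanishes for $n\ge2$; write it as $c\,\hat a_r^{(1)}$ for $n=1$.

Contract $J_0\mat V$ with $x_r^{(k)}$ and $x_r^{(l)}$, for distinct $k,l\le3$.
Each term of $J_0\mat V$ perturbs only one mode, so all components other than $r$
vanish. The remaining terms are orthogonal, and
\[
\bigl(c+\ip{x_r^{(k)}}{d^{(k)}}+\ip{x_r^{(l)}}{d^{(l)}}\bigr)^2
+\sum_{n\ne k,l}\|d^{(n)}\|^2\le16\kappa^4\|J_0\mat V\|^2 .
\]
The three choices of $\{k,l\}$ give
$\sum_n\|d^{(n)}\|^2\le48\kappa^4\|J_0\mat V\|^2$ and
$|c|\le20\kappa^3\|J_0\mat V\|$. Summing over $r$ yields
$\|J_0\mat V\|\ge2\mu\|\mat V\|$.

On $\mathcal C$ we have
\[
\|J_{\mat H}-J_0\|_2\le\sqrt{NR}\,\bigl((1+\vartheta)^{N-1}-1\bigr)\le\nu\mu/2 .
\]
Now $\mathcal D=\bar J\mat V$, where $\bar J$ is the average derivative along the
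segment from $\mat H'$ to $\mat H$. The same bound holds for $\bar J$. Hence
$\|\mathcal D\|\ge\mu\|\mat V\|$ and
$\|(J_{\mat H}-\bar J)\mat V\|\le\nu\mu\|\mat V\|\le\nu\|\mathcal D\|$.
\end{proof}

\begin{theorem}[Main Theorem]\label{thm:main}
Let Assumption~\ref{ass} hold, and let $m\ge1$, $\epsilon\in(0,1]$ and $\xi>0$.
Put $K=(NR\kappa/\epsilon)^C$. With probability at least $0.9$,
Algorithm~\ref{alg:sgd} reads at most
\[
(N-3)\,m\,I_1I_2I_3+RI_2I_3+K\log(2+\|\T\|/\xi)
\]
fibers and returns a CP model $\Y$ of rank at most $R$ with
\begin{equation}\label{eq:main}
\|\X-\Y\|^2\le(1+\epsilon)\Bigl\|\X-\sum_{r\in\mathcal R}\T_r\Bigr\|^2+\xi^2 .
\end{equation}
Here $\mathcal R\subseteq[R]$ contains every $r$ such that
\begin{equation}\label{eq:visible}
m\,\beta_r(K^2\eta^2/w_r^2)\ge8\log(100NR).
\end{equation}
In particular, if \eqref{eq:visible} holds for all $r$, then
$\|\X-\Y\|^2\le(1+\epsilon)\|\X-\T\|^2+\xi^2$. On the same event, the running
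time is polynomial in $m$, $K$, $\max_nI_n$ and
$\log(2+\|\T\|/\min\{\eta,\xi\})$.
\end{theorem}

\begin{proof}
Condition on an outcome of Algorithm~\ref{alg:init} as in Lemma~\ref{lem:init}.
Since $K\ge K_1$, the set $\mathcal R$ is as claimed. Let $\mat H_*$ minimize
$\|\X-\Y(\mat H)\|^2$ over $\mathcal C$, and let $e_*$ be the minimum. By
Lemma~\ref{lem:cone}, $e_*\le\|\X-\sum_{r\in\mathcal R}\T_r\|^2$. Write
\[
\Y_t=\Y(\mat H_t),\quad e_t=\|\X-\Y_t\|^2,\quad
\mathcal D_t=\Y_t-\Y(\mat H_*),\quad \Delta_t=\|\mat H_t-\mat H_*\|^2 .
\]
The projection is nonexpansive, and $\|\mat Z\|^2\le R(1+\vartheta)^{2N}\le2R$.
So \eqref{eq:moments} gives
\[
\Ex[\Delta_{t+1}\mid\mat H_t]\le\Delta_t
-\frac{2\alpha}N\ip{\Y_t-\X}{J_{\mat H_t}(\mat H_t-\mat H_*)}+2\alpha^2Re_t .
\]
Since $2\ip{\Y_t-\X}{\mathcal D_t}=e_t-e_*+\|\mathcal D_t\|^2$,
Lemma~\ref{lem:cone} implies
\begin{align*}
2\ip{\Y_t-\X}{J_{\mat H_t}(\mat H_t-\mat H_*)}
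&\ge e_t-e_*+\|\mathcal D_t\|^2-2\nu\sqrt{e_t}\,\|\mathcal D_t\|\\
&\ge(1-2\nu^2)e_t-e_*+\tfrac12\mu^2\Delta_t .
\end{align*}
With the parameters \eqref{eq:params}, it follows that
\[
\Ex\Delta_{t+1}\le(1-\gamma)\Ex\Delta_t
-\frac\alpha N\bigl((1-4\nu^2)\Ex e_t-e_*\bigr).
\]
As in \cite{Stich}, multiply by $(1-\gamma)^{t_0-1-t}$ and sum over $t<t_0$.
These weights sum to at least $1$, and $\Delta_0\le\sum_r\omega_r^2$. The squared
error $e$ of the returned iterate thus satisfies
\[
(1-4\nu^2)\Ex e-e_*\le\frac N\alpha\exp(-\gamma t_0)\sum_r\omega_r^2
\le\frac{\xi^2}{200}.
\]
Hence $\Ex(e-e_*)\le(\epsilon e_*+\xi^2)/100$. Since $e\ge e_*$, Markov's
inequality gives \eqref{eq:main} with probability at least $0.99$.

The conditioning of $\mat A^{(1)}$ gives
$\sum_r\omega_r^2\le4\sum_rw_r^2\le4\kappa^2\|\T\|^2$, so
$t_0\le K\log(2+\|\T\|/\xi)$. Each SGD step takes $O(R\sum_nI_n)$ operations.
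Each input to \textsc{Split} has expected squared norm at most $\|\X\|^2$. With
probability $0.99$, all of them have norm at most $10\sqrt{N+R}\,\|\X\|$, and the
time bound follows.
\end{proof}

\begin{remark}
No gap between the weights and the noise is assumed. For every sample size, the
error is at most $\xi$ plus $\sqrt{1+\epsilon}$ times the sum of $\|\mathcal E\|$
and the weights of the components that violate \eqref{eq:visible}. If $\T$ is a
best rank-$R$ approximation of $\X$ and no component violates it, the output is
within a factor $1+\epsilon$ of optimal, up to $\xi$.
\end{remark}

\subsection{Lower bounds}

\begin{theorem}\label{thm:lower}
Let $\T$ be as in \eqref{eq:cp}, and let $\eta>0$ and $F\ge1$. For every $r$ with
$w_r\ge4F\eta$,
\[
\Qa(\T,\eta,F)\ge\frac1{3\beta_r(\eta^2/w_r^2)},\qquad
\Qn(\T,\eta,F)\ge\frac1{3\beta_r(1/(4F^2))}.
\]
\end{theorem}

\begin{proof}
Let $s$ be the relevant argument of $\beta_r$, and let $S$ attain $\beta_r(s)$.
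Apply independent uniform permutations of $[I_4],\dots,[I_N]$ to $\T_r$ and $S$,
obtaining $\T_r'$ and $S'$. Each fixed $y$ lies in $S'$ with probability
$\beta_r(s)$. Let $\mathcal P$ equal $\T_r'$ on the entries with $y\in S'$ and
zero elsewhere. Then
\[
\|\T_r'-\mathcal P\|\le w_r\sqrt s,\qquad\|\mathcal P\|\ge w_r\sqrt{1-s}.
\]
Put $\X_0=\T-\T_r$. Consider an algorithm that reads at most $1/(3\beta_r(s))$
entries, and fix its random bits.

In the adaptive case, take $\X_\pm=\X_0\pm\mathcal P$. These tensors are within
$\eta$ of $\X_0\pm\T_r'\in\mathfrak F(\T)$. With probability at least $2/3$, the
run on $\X_0$, stopped at the query limit, avoids $S'$. The runs on $\X_+$ and
$\X_-$ then coincide with it. Also
$\frac12\|\X_+-\X_-\|\ge\sqrt{w_r^2-\eta^2}>F\eta$.

In the nonadaptive case, take $c=2F\eta/w_r\le1/2$ and
$\X_\pm=\X_0+\T_r'\pm c\mathcal P$. These tensors are within $cw_r\sqrt s=\eta$
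of $\X_0+(1\pm c)\T_r'\in\mathfrak F(\T)$. The queried positions are fixed, so
they avoid $S'$ with probability at least $2/3$, and the two runs then coincide.
Also $\frac12\|\X_+-\X_-\|\ge\sqrt3F\eta$.

In both cases a common output has error above $F\eta$ for at least one sign.
Averaging over the sign, the permutations and the random bits gives failure
probability at least $1/3$. Some fixed input therefore has failure probability
above $1/4$.
\end{proof}

Now suppose that the conditioning in Assumption~\ref{ass} holds and $F\ge2$.
Apply Theorem~\ref{thm:main} with $\epsilon=1$ and $\xi=\eta$ to the members of
$\mathfrak F(\T)$, stopping any run that exceeds its budget. They share $\kappa$
and the functions $\beta_r$, and their weights are between $w_r/2$ and $3w_r/2$.
With $K=(NR\kappa)^C$ and $I_{\max}=\max_nI_n$, we obtain
\begin{equation}\label{eq:sandwich}
\max_{r:\,w_r\ge4F\eta}\frac1{3\beta_r(\eta^2/w_r^2)}\le\Qa
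\le CKI_{\max}^4\Bigl(\max_r\frac1{\beta_r(4K^2\eta^2/w_r^2)}
+\log\Bigl(2+\frac{\|\T\|}\eta\Bigr)\Bigr).
\end{equation}
The right side is finite when all $w_r>2K\eta$.

\subsection{Noise threshold and exact exponents}

\begin{corollary}[Threshold]\label{cor:threshold}
In the setting of \eqref{eq:sandwich}, suppose that the vectors $a_r^{(n)}$ with
$n\ge4$ have no zero entries, and that $|\log(a_r^{(n)}(i)^2/a_r^{(n)}(j)^2)|
\le\lambda$ for all $i,j$, where $\lambda>0$.
\begin{enumerate}
\item[(i)] If $\log(w_r^2/\eta^2)\ge D(u\|p_r)+\lambda\sqrt N+2\log(4K)$ for all
$r$, then $\Qa\le CKI_{\max}^4\log(2+\|\T\|/\eta)$.
\item[(ii)] If some $r$ has $w_r\ge4F\eta$ and
$\log(w_r^2/\eta^2)\le D(u\|p_r)-h$ with $h>0$, then
$\Qa\ge\frac13\exp(2h^2/(N\lambda^2))$.
\item[(iii)] For every $r$ with $w_r\ge4F\eta$, we have
$\Qn\ge\frac13\exp\bigl(D(p_r\|u)-\lambda\sqrt{N\log2F}\bigr)$.
\end{enumerate}
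\end{corollary}

\begin{proof}
Let $f=p_r/u$. Under both $u$ and $p_r$, the variable $\log f$ is a sum of at
most $N$ independent terms, each with range at most $\lambda$. Its means are
$-D(u\|p_r)$ and $D(p_r\|u)$, respectively.

(i) Put $b=\exp(-D(u\|p_r)-\lambda\sqrt N)$. Chebyshev's inequality gives
$u(f\ge b)\ge3/4$. So every $S$ with $u(S)<1/4$ has
$p_r(\Omega\setminus S)>b/2$, and $\beta_r(b/2)\ge1/4$. Since
$4K^2\eta^2/w_r^2\le b/4$, the claim follows from \eqref{eq:sandwich}.

(ii) Put $s=\eta^2/w_r^2$ and $S=\{f>s\}$. Then $p_r(\Omega\setminus S)\le s$,
and Hoeffding's inequality gives $u(S)\le\exp(-2h^2/(N\lambda^2))$. Apply
Theorem~\ref{thm:lower}.

(iii) Put $b=\exp(D(p_r\|u)-\lambda\sqrt{N\log2F})$ and $S=\{f\ge b\}$. Then
$u(S)\le1/b$, and Hoeffding's inequality gives
$p_r(\Omega\setminus S)\le1/(4F^2)$. Apply Theorem~\ref{thm:lower} again.
\end{proof}

\begin{remark}
The number $w_r^2e^{-D(u\|p_r)}/|\Omega|$ is the geometric mean of
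$\|\T_r(:,:,:,y)\|^2$ over $y$. The threshold is therefore crossed when the
arithmetic mean of the noise energy reaches the geometric mean of the energy of a
component. For fixed $\lambda$ and polynomial $K$, the margin in (i) is
$O(\sqrt N)$, and the bound in (ii) is superpolynomial in $N$ as soon as
$h/\sqrt{N\log N}\to\infty$.
\end{remark}

\begin{corollary}[Exact Exponents]\label{cor:exponent}
Fix a positive probability vector $\pi$ on $[I]$ and $\rho>0$, and let
$N\to\infty$. Suppose that the conditioning in Assumption~\ref{ass} holds, that
$w_r=1$, and that the squared entries of each $a_r^{(n)}$ with $n\ge4$ are a
permutation of $\pi$. Let $\eta^2=e^{-\rho N}$, and let $I_1,I_2,I_3,R,\kappa$
and $F\ge2$ be $e^{o(N)}$. Then
\[
\frac1N\log\Qa\to\min_{q:\,D(q\|\pi)\le\rho}D(q\|u_I),\qquad
\frac1N\log\Qn\to D(\pi\|u_I).
\]
\end{corollary}

\begin{proof}
Since $K=e^{o(N)}$, the first limit follows from \eqref{eq:sandwich} and
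Lemma~\ref{lem:hoeffding}. For every $\rho'>0$ we eventually have
$1/(4F^2)\ge e^{-\rho'N}$. Theorem~\ref{thm:lower} then gives
$\liminf N^{-1}\log\Qn\ge\Phi(\rho')$, which tends to $D(\pi\|u_I)$ as
$\rho'\to0$.

For the matching upper bound we simulate Algorithm~\ref{alg:sgd} nonadaptively.
The samples \eqref{eq:pool} are already nonadaptive, and
$\Phi(\rho)\le D(\pi\|u_I)$. A successful run makes $e^{o(N)}$ further draws.
Each draw chooses a label $r$, and then a point $y\in\Omega$ from a product
distribution $q$; the index along the fiber may be drawn too and ignored. The
factors of $q$ are within $O(1/N)$ of those of the Euclidean distribution $p_r$
of the corresponding input component. Since $\pi$ is positive, $q\le C_\pi p_r$
for a constant $C_\pi$.

Fix $\iota>0$ and put $M=\exp(N(D(\pi\|u_I)+\iota))$. By Hoeffding's inequality,
$q(q>Mu)=e^{-\Omega(N)}$. For each draw, choose $\lceil NM\rceil$ uniform points
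$y$ in advance, and read all the subtensors $\X(:,:,:,y^{n\to i})$. Accept each
point with probability $\min\{1,q(y)/(Mu(y))\}$, and use the first accepted one.
Its law is within total variation distance $e^{-\Omega(N)}$ of $q$. The
simulation thus succeeds with probability at least $0.9-o(1)$ and reads
$Me^{o(N)}$ entries. Finally let $\iota\to0$.
\end{proof}

If $\pi\ne u_I$, the first exponent is strictly smaller than the second for every
$\rho>0$. It vanishes exactly when $\rho\ge D(u_I\|\pi)$.

\subsection{Fiber counts independent of the mode sizes}

Algorithm~\ref{alg:init} reads entire three-way subtensors. Under a stronger
visibility condition, leverage-based sampling can first shorten these three
modes.

\begin{definition}
For $v\in(0,1]$, the tensor $\T$ is \emph{$(v,\sigma)$-spread} if each of
$\mat T_{(1)},\mat T_{(2)},\mat T_{(3)}$ has $\sigma_R\ge\sigma$ after any
fraction less than $v$ of its columns is deleted.
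\end{definition}

\begin{theorem}\label{thm:fibers}
Let Assumption~\ref{ass} hold, let $\epsilon\in(0,1]$ and $\xi>0$, and put
$K'=(NR\kappa/\epsilon)^C$. Suppose that $\T$ is $(v,K'\eta)$-spread, with $v$
known. There is an algorithm that, with probability at least $0.9$, reads at most
\[
\frac Cv\Bigl(R\log2R+(N-3)(R\log2R)^3\log(NR)\Bigr)+K'\log(2+\|\T\|/\xi)
\]
fibers and returns a CP model $\Y$ of rank at most $R$ with
$\|\X-\Y\|^2\le(1+\epsilon)\|\X-\T\|^2+\xi^2$. The running time is as in
Theorem~\ref{thm:main}, with $1/v$ in place of $m$.
\end{theorem}

\begin{proof}
Fix $k\le3$, let $J$ be the number of mode-$k$ fibers, and put $\sigma=K'\eta$.
Express the columns of $\mat T_{(k)}$ in an orthonormal basis of their span, and
apply Lemma~\ref{lem:reweight} with leverage bound $2R/(vJ)$. At most $vJ/2$
columns are reweighted, so the reweighted matrix has $\sigma_R\ge\sigma$.

Draw $m_1=\lceil C(R/v)\log2R\rceil$ uniform columns and scale them by
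$\sqrt{J/m_1}$. By Lemma~\ref{lem:embed}, the sampled reweighted matrix has
$\sigma_R\ge\sigma/2$. Removing the weights can only increase $\sigma_R$. By
Markov's inequality, the sampled noise has norm at most $20\eta$.

Let $\mat U_k$ hold the $R$ leading left singular vectors of the sampled columns
of $\mat X_{(k)}$, and put $\mat P_k=\mat I-\mat U_k\mat U_k^\top$. Multiplying
the sampled signal by $\mat P_k$ gives a matrix of operator norm at most
$40\eta$. The sampled signal has the same range as $\mat A^{(k)}$, so
$\|\mat P_ka_r^{(k)}\|\le80/K'$.

Next let $\mat S_k$ sample $\ell=\lceil CR\log2R\rceil$ rows according to the
leverage scores of $\mat U_k$, as in Lemma~\ref{lem:embed}, and put
$\X'=\X\times_1\mat S_1\times_2\mat S_2\times_3\mat S_3$. The singular values of
$\mat S_k\mat U_k$ lie in $[1/2,3/2]$. Since
$\Ex\mat S_k^\top\mat S_k\preceq\mat I$, Markov's inequality gives
$\|\mat S_k\mat P_k\mat A^{(k)}\|=O(\sqrt R/K')$, and bounds the noise in $\X'$
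by $20\eta$. All these events hold for $k=1,2,3$ with probability at least
$0.97$.

On these events, $\|\mat S_ka_r^{(k)}\|\in[1/3,2]$ and
$\sigma_R(\mat S_k\mat A^{(k)})\ge1/(4\kappa)$. So $\X'$ satisfies
Assumption~\ref{ass} with parameters $8\kappa$ and $20\eta$. Its weights lie in
$[w_r/27,8w_r]$, and its functions $\beta_r$ are unchanged.

If $u(S)<v$, delete the columns of $\mat T_{(1)}$ with $y\in S$. What remains is
within $w_r\sqrt{p_r(\Omega\setminus S)}$ of a matrix of rank less than $R$.
Hence $\beta_r(s)\ge v$ whenever $s<\sigma^2/w_r^2$. Run
Algorithm~\ref{alg:init} on $\X'$ with $m=\lceil8\log(100NR)/v\rceil$ and
$\delta=\vartheta/512$. As $K'>540K_1$, Lemma~\ref{lem:init} shows that it finds
all $R$ components. It reads $(N-3)m\ell^3+R\ell^2$ fibers of $\X'$, and each of
them comes from one fiber of $\X$.

Map the outputs back by $\mat L_k=\mat U_k(\mat S_k\mat U_k)^+$ in modes
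$k=1,2,3$. We have $\|\mat L_k\|_2\le2$ and
$\|\mat L_k\mat S_ka_r^{(k)}-a_r^{(k)}\|=O(\sqrt R/K')$. The resulting rank-one
tensors are thus within $(64\delta+O(\sqrt R/K'))w_r\le\vartheta w_r/4$ of
$\T_r$. Starting from them, run the SGD loop of Algorithm~\ref{alg:sgd} on $\X$.
The proof of Theorem~\ref{thm:main} applies without change.
\end{proof}

\begin{remark}
Theorem~\ref{thm:fibers} separates the two kinds of sampling already for $N=3$
and $R=1$. Fix $b\in(0,1/2]$. Let each factor vector of $\T$ have length $I$,
with one entry $\sqrt{1-b}$ at an independent uniform position and all others
equal to $\sqrt{b/(I-1)}$, and let $w_1=1$. For $0<c\le1/2$, the tensors
$(1\pm c)\T$ are $(1/2,b/3)$-spread. Multiply only the entry of $\T$ at the three
distinguished positions by $1\pm c$. The results $\X_\pm$ are within
$\eta=c\sqrt{3b}$ of $(1\pm c)\T$. For small $c$, Theorem~\ref{thm:fibers}
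approximates them from a number of fibers independent of $I$. In contrast, any
$I^2/3$ fibers chosen in advance miss the modified entry with probability at
least $2/3$. The error is then at least $c(1-b)^{3/2}\ge\eta/(5\sqrt b)$ for one
of the two signs, which is an arbitrarily large multiple of $\eta$ as $b\to0$.
\end{remark}

\section{Concluding Remarks}\label{sec:end}

For CP models with three well-conditioned factor matrices, the value of
importance sampling is governed by the test between the Euclidean distribution of
each component and the uniform distribution. A nonadaptive method must reach the
entries that carry most of the energy of a component. An adaptive method needs
only enough energy to exceed the noise, after which the iterate supplies the
right probabilities.

The results are theoretical. The polynomial $K$ has not been optimized, and no
numerical claims are made. The upper bounds use a spectral initialization and a
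projection, so they do not show that the unmodified method of \cite{YL} converges
from a random start. It remains open whether it attains the same threshold, and
whether the conditioning assumption can be weakened.

\begin{thebibliography}{99}
\bibitem{BBK} C. Battaglino, G. Ballard, T. G. Kolda. A practical randomized CP
tensor decomposition. \emph{SIAM J. Matrix Anal. Appl.} 39 (2018).
\bibitem{Bha} V. Bharadwaj, O. A. Malik, R. Murray, L. Grigori, A. Bulu\c{c},
J. Demmel. Fast exact leverage score sampling from Khatri--Rao products with
applications to tensor decomposition. \emph{NeurIPS}, 2023.
\bibitem{BCMV} A. Bhaskara, M. Charikar, A. Moitra, A. Vijayaraghavan. Smoothed
analysis of tensor decompositions. \emph{STOC}, 2014.
\bibitem{Bla} R. E. Blahut. Hypothesis testing and information theory.
\emph{IEEE Trans. Inform. Theory} 20 (1974).
\bibitem{CD} S. Chatterjee, P. Diaconis. The sample size required in importance
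sampling. \emph{Ann. Appl. Probab.} 28 (2018).
\bibitem{SPALS} D. Cheng, R. Peng, Y. Liu, I. Perros. SPALS: Fast alternating
least squares via implicit leverage scores sampling. \emph{NeurIPS}, 2016.
\bibitem{Cohen} M. B. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford.
Uniform sampling for matrix approximation. \emph{ITCS}, 2015.
\bibitem{Fu} X. Fu, S. Ibrahim, H.-T. Wai, C. Gao, K. Huang. Block-randomized
stochastic proximal gradient for low-rank tensor factorization.
\emph{IEEE Trans. Signal Process.} 68 (2020).
\bibitem{GNT} R. Gruhlke, A. Nouy, P. Trunschke. Optimal sampling for stochastic
and natural gradient descent. arXiv:2402.03113.
\bibitem{HNS} M. Hanke, A. Neubauer, O. Scherzer. A convergence analysis of the
Landweber iteration for nonlinear ill-posed problems. \emph{Numer. Math.} 72
(1995).
\bibitem{Har} R. A. Harshman. Foundations of the PARAFAC procedure.
\emph{UCLA Working Papers in Phonetics} 16 (1970).
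\bibitem{Deli} C. Haselby, M. Iwen, S. Karnik, R. Wang. Tensor Deli: Tensor
completion for low CP-rank tensors via random sampling. arXiv:2403.09932.
\bibitem{Hoe} W. Hoeffding. Asymptotically optimal tests for multinomial
distributions. \emph{Ann. Math. Statist.} 36 (1965).
\bibitem{KB} T. G. Kolda, B. W. Bader. Tensor decompositions and applications.
\emph{SIAM Rev.} 51 (2009).
\bibitem{KS13} A. Krishnamurthy, A. Singh. Low-rank matrix and tensor completion
via adaptive sampling. \emph{NeurIPS}, 2013.
\bibitem{KS14} A. Krishnamurthy, A. Singh. On the power of adaptivity in matrix
completion and approximation. arXiv:1407.3619.
\bibitem{LK} B. W. Larsen, T. G. Kolda. Practical leverage-based sampling for
low-rank tensor decomposition. \emph{SIAM J. Matrix Anal. Appl.} 43 (2022).
\bibitem{LRA} S. E. Leurgans, R. T. Ross, R. B. Abel. A decomposition for
three-way arrays. \emph{SIAM J. Matrix Anal. Appl.} 14 (1993).
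\bibitem{Malik} O. A. Malik. More efficient sampling for tensor decomposition
with worst-case guarantees. \emph{ICML}, 2022.
\bibitem{SWZ} Z. Song, D. P. Woodruff, P. Zhong. Relative error tensor low rank
approximation. \emph{SODA}, 2019.
\bibitem{Stich} S. U. Stich. Unified optimal analysis of the (stochastic)
gradient method. arXiv:1907.04232.
\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random
matrices. \emph{Found. Comput. Math.} 12 (2012).
\bibitem{YL} Y. Yu, H. Li. A block-randomized stochastic method with importance
sampling for CP tensor decomposition. arXiv:2103.04081.
\end{thebibliography}
\end{document}
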